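# A Sharp Consistency Threshold and Two Critical Dimensions for the Change-Line Likelihood With Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the change-line classification problem of Wei and Kosorok (2013), a hyperplane separates two subgroups whose Gaussian surrogate distributions have unknown means and variances. We study the maximum likelihood estimator with unrestricted intercept, computed over all directions or over any sufficiently fine sieve. The covariates are Gaussian of dimension $d=n^{o(1)}$, the subgroup proportions stay away from zero, and the separation of the components tends to zero. We find the separation needed for consistency, with its exact constant. Below this threshold the fitted classifier is asymptotically trivial. Its smaller subgroup has exactly two members with probability tending to one if $d\ge4$ and $d=o(\sqrt{\log n}/\log\log n)$. The size of that subgroup diverges if $d\le3$ or if $d$ is of larger order than $\sqrt{\log n}/\log\log n$. Thus a two-member subgroup, which Wei and Kosorok observed and read as a sign of homogeneity, gives a valid diagnostic only between two critical dimensions.

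KEY WORDS: Change-plane model; Conic intrinsic volumes; $k$-sets; Sieve maximum likelihood estimation; Spurious maximizers.

## 1. INTRODUCTION

This article determines how weak a surrogate can be before likelihood-based latent supervised learning fails, and what the method returns when it does.

Wei and Kosorok (2013) learn a linear classifier from a continuous surrogate by maximizing a two-group Gaussian likelihood over a sieve of directions. Their consistency theorem concerns fixed, distinct components. They also apply the method to five-dimensional data with no subgroups (their Section 7 and Figure 2). One fitted subgroup then has two members, the least their procedure allows, and they take this as evidence of a single component.

Two questions follow. How far does consistency extend as the components merge? And is the two-member subgroup a general phenomenon? We answer both for Gaussian covariates of dimension $n^{o(1)}$, a bounded true intercept, a fine sieve, and an unrestricted search over the intercept.

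The answers come from a competition between two kinds of spurious split. A pair of points at the edge of the covariate cloud may have nearly equal surrogates, and hence a tiny fitted variance. The best such pair gains

$$(d-1)\log\{1+(\log n)/d\}+O_P(d)$$

in log-likelihood. Large subgroups gain from ordinary fluctuations, and the best of them gains

$$\tfrac12(d+1)\log\log n+d\log\log\log n+O_P(d).$$

The true split is recovered if its gain exceeds the larger of these by a fixed factor greater than one. It is lost if its gain falls short by such a factor. The pair overtakes the large subgroups at $d=4$ and falls behind again when $d$ is of order $\sqrt{\log n}/\log\log n$. The results are proved for any fixed minimum subgroup size $m\ge2$, for which the lower critical dimension is $2m$.

Section 2 gives the model and Section 3 reviews earlier work. Section 4 defines the estimator. Section 5 proves the consistency threshold, and Section 6 treats the diagnostic. Section 7 discusses limitations. The supporting lemmas are proved in the Appendix.

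## 2. THE MODEL

The observations $(X_i,Y_i)$, $i=1,\dots,n$, are iid, with $X\in\mathbb R^d$ and

$$Y\mid X\sim\begin{cases}N(\mu_1,\sigma_1^2),&\omega_0^TX\ge\gamma_0,\\ N(\mu_2,\sigma_2^2),&\omega_0^TX<\gamma_0,\end{cases}\tag{1}$$

where $|\omega_0|=1$. The dimension and all parameters may depend on $n$. Let $\pi_1,\pi_2$ be the probabilities of the two subgroups. Their separation is measured by

$$J=\tfrac12\{\log\operatorname{var}(Y)-\pi_1\log\sigma_1^2-\pi_2\log\sigma_2^2\}.$$

This is the expected log-likelihood gain per observation of the true model over the best single Gaussian. It vanishes exactly when the components coincide.

## 3. RELATED WORK

Model (1) is due to Kang (2011) and Wei and Kosorok (2013). For a fixed jump, Kang et al. (2022) obtained the $n^{-1}$ rate and the limit law of least squares change-plane estimators. Mukherjee, Banerjee, and Ritov (2021) obtained rates in growing dimension. Their criteria do not fit separate variances, so they do not have the degeneracy studied here. Spurious maximizers caused by a few close observations are classical in normal mixtures (Day 1969).

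For $d=1$ and $J=0$, Horváth (1993) found the limit law of the likelihood ratio, following Darling and Erdős (1956). Our expansion agrees with his centering. Alexander (1987) studied the iterated logarithm growth of weighted empirical processes indexed by sets, including Gaussian halfspaces, and we claim no novelty for the leading term $\frac12(d+1)\log\log n$ at fixed $d$. To our knowledge, the contribution of the smallest subgroups, the expansion in growing dimension, the consistency threshold, and the critical dimensions are new.

The proof requires the expected number of $k$-point subsets of a Gaussian sample that a hyperplane can cut off. Leroux and Rademacher (2023) treat the related $k$-facets when $n$ is proportional to $d$, and review the known facet counts in other regimes. Lemma 2 gives a bound for all $k$ and $d$, using the conic Steiner formula (McCoy and Tropp 2014). The passage from such counts to packing numbers follows Haussler (1995) and Mustafa (2016).

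## 4. METHODOLOGY

### 4.1 The Likelihood

A *cut* is an index set $A=\{i:\omega^TX_i\ge\gamma\}$. The complement of a cut is a cut. Let $s_A^2$ be the sample variance of the $Y_i$, $i\in A$, with divisor $|A|$, and write $[n]=\{1,\dots,n\}$. The profile log-likelihood of a cut, relative to a single Gaussian, is

$$\Lambda(A)=\tfrac12\{n\log s_{[n]}^2-|A|\log s_A^2-|A^c|\log s_{A^c}^2\}.$$

### 4.2 The Sieve

Fix an integer $m\ge2$, and let $\Omega_n$ be a set of unit vectors that may depend on the data. Opposite directions give the same splits, so we take $\Omega_n=-\Omega_n$. A cut is *admissible* if it has a direction in $\Omega_n$ and $m\le|A|\le n-m$. The estimator is any hyperplane that maximizes $\Lambda$ over admissible cuts.

Let $\Lambda_n$ be the maximum and $K_n$ the size of the smaller fitted subgroup. Let $R_n$ be the probability that the fitted hyperplane misclassifies a new $X$, minimized over the two labelings of its sides.

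*Remark 1.* The case $m=2$ is the criterion in Equation (6) and Remark 1 of Wei and Kosorok (2013). Their consistency proof additionally keeps the fitted intercept in a fixed interval. We leave it free, as their Equation (6) does.

### 4.3 A Decomposition

Since $\Lambda$ is invariant under affine maps of $Y$, assume $EY=0$ and $EY^2=1$. Put $z(y)=(y,(y^2-1)/\sqrt2)^T$ and $\psi(\theta)=\log Ee^{\theta^Tz(\epsilon)}$, where $\epsilon\sim N(0,1)$. The convex conjugate of $\psi$ is

$$I(v)=\sup_\theta\{\theta^Tv-\psi(\theta)\}=\tfrac12\{\sqrt2v_2-\log(1+\sqrt2v_2-v_1^2)\},$$

with $I=\infty$ where the logarithm is undefined. Near zero, $\psi$ and $I$ are smooth and equal $|v|^2/2+O(|v|^3)$, and $\sqrt I$ is Lipschitz. By convexity,

$$I(v)\ge c\min(|v|^2,|v|).\tag{2}$$

Define $S(A)=\sum_{i\in A}z(Y_i)$ and $T(A)=|A|\,I(S(A)/|A|)$. Then

$$\Lambda(A)=T(A)+T(A^c)-T([n]).\tag{3}$$

Let $g(i)\in\{1,2\}$ be the true subgroup of observation $i$, and let $G=\{i:g(i)=1\}$. Write $Y_i=\mu_{g(i)}+\sigma_{g(i)}\epsilon_i$, where the $\epsilon_i$ are standard normal and independent of the covariates. Define $S_0,T_0$ like $S,T$, with $\epsilon_i$ in place of $Y_i$.

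## 5. CONSISTENCY

Write $L=\log n$ and $\ell=\log\log n$. The assumptions are as follows.

**(B1)** $X$ is standard Gaussian in $\mathbb R^d$, and $\log d=o(L)$.

**(B2)** $\gamma_0$ is bounded and $J\to0$. The case $J=0$ is included.

**(B3)** With probability tending to one, every unit vector is within distance $(d+L)^{-3}$ of $\Omega_n$.

Assumption (B3) holds for the whole sphere, which gives the exact maximum likelihood estimator. That estimator is affine equivariant, so its results extend to every nonsingular Gaussian design. For $d\le\sqrt L$, (B3) can be met with $n^{o(1)}$ directions.

Define

$$a_n=\frac{m(d-1)}{2(m-1)}\log\Big(1+\frac Ld\Big),\qquad b_n=\frac{d+1}2\,\ell+d\log\ell,\qquad \tau_n=\max(a_n,b_n).$$

**Theorem 1.** Assume (B1)–(B3).

(a) If $\limsup nJ/\tau_n<1$, then

$$\Lambda_n=\tau_n+O_P(d),\qquad K_n=o_P(n),\qquad R_n=\min(\pi_1,\pi_2)+o_P(1).$$

(b) If $\liminf nJ/\tau_n>1$, then $R_n=o_P(1)$ and $K_n/n=\min(\pi_1,\pi_2)+o_P(1)$.

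For $m=2$ and fixed $d$, the threshold is therefore

$$J\sim\max\Big(d-1,\frac{d+1}2\Big)\frac{\log\log n}n .$$

Part (a) holds for every sieve satisfying (B3), so no further refinement of the sieve can lower it.

In the proofs, $c$ and $C$ are positive constants that do not depend on $n$ or $d$, and $n$ is large. Maxima over $A$ range over cuts. We often use that $d\ell/2\le\tau_n$ and that $\tau_n+Qd\le2d\ell$ for fixed $Q$ and large $n$.

*Proof of Theorem 1.* Call a split small if one side has at most $n/\ell^2$ members, and large otherwise.

*Small splits.* Let $m\le|A|\le n/\ell^2$. By (2), $|S(A)|^2\le C\{|A|T(A)+T(A)^2\}$. Also $S([n])=O_P(\sqrt n)$, because $Ez(Y)=0$. Lemma 4(a) gives $T(A)=o_P(n)$ uniformly. Hence $S(A^c)/|A^c|$ tends to zero uniformly, and $T(A^c)\le C|S([n])-S(A)|^2/n$. By (3),

$$|\Lambda(A)-T(A)|\le O_P(1)+CT(A)\{\ell^{-2}+T(A)/n\}.\tag{4}$$

If $nJ=O(d\ell)$, the right side is uniformly $O_P(d)$. Lemmas 4(b), 5, and 6 then show that the best admissible small split has value $\tau_n+O_P(d)$. If $nJ/(d\ell)\to\infty$, Lemma 4(a) shows that its value is $o_P(nJ)$.

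*Large splits.* Let $\zeta_g$ be the mean of $z(Y)$ in subgroup $g$. Direct calculation gives

$$\pi_1\zeta_1+\pi_2\zeta_2=0,\qquad J=\pi_1I(\zeta_1)+\pi_2I(\zeta_2).$$

By (B2), $|\mu_g|+|\sigma_g-1|\le C\sqrt J$ and $|\zeta_1-\zeta_2|^2\ge cJ$. Expanding $z(Y_i)$ gives $2\times2$ matrices $M_1,M_2$ such that

$$z(Y_i)=\zeta_{g(i)}+z(\epsilon_i)+M_{g(i)}z(\epsilon_i),\qquad|\zeta_g|+\|M_g\|\le C\sqrt J.\tag{5}$$

Let $B$ be either side of a large split. Apply (A.2) and (2) to $S_0(B)$, and (A.3) to $S_0(B\cap G)$ and $S_0(B\setminus G)$. Uniformly in $B$,

$$|B|^{-1/2}\Big|S(B)-\sum_{i\in B}\zeta_{g(i)}\Big|=O_P\big(\sqrt{d\log\ell}+\sqrt{JdL}\big).\tag{6}$$

All the averages $S(B)/|B|$ tend to zero. The quadratic expansion of $I$ and the analysis of variance identity now give

$$\begin{aligned}\Lambda(A)&=\sum_{B\in\{A,A^c\}}\frac{|\sum_{i\in B}\zeta_{g(i)}|^2}{2|B|}+o_P(\tau_n+nJ)\\&=nJ-\frac{|\zeta_1-\zeta_2|^2}2\sum_{B\in\{A,A^c\}}\frac{|B\cap G|\,|B\setminus G|}{|B|}+o_P(\tau_n+nJ),\end{aligned}\tag{7}$$

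uniformly over large splits.

*Comparison.* Under (a), Equation (7) shows that a small split wins with probability tending to one. This proves the statements about $\Lambda_n$ and $K_n$. Halfspaces have Vapnik–Chervonenkis (VC) dimension $d+1=o(n)$, so their empirical frequencies approximate their probabilities uniformly. One fitted halfspace thus has probability $o_P(1)$, which gives the statement about $R_n$.

Under (b), pass to subsequences on which $nJ/\tau_n$ is bounded or diverges. In either case there is $\delta>0$ such that all small splits have value below $(1-\delta)nJ$ with probability tending to one. By (B3) and (A.7), some admissible cut differs from $G$ in $o_P(n)$ indices. Its value is $nJ\{1+o_P(1)\}$ by (7).

The maximizer is therefore large, and (7) forces

$$\min(|B\cap G|,|B\setminus G|)=o_P(n)$$

on both of its sides. Both true subgroups have at least $cn$ members with probability tending to one. So the fitted split agrees with the true split outside $o_P(n)$ indices. Uniform VC convergence completes the proof. □

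*Remark 2.* The factor $\log\log n$ is a cost of this estimator. Suppose both fitted subgroups must have at least $\delta n$ members, where $0<\delta<\liminf\min(\pi_1,\pi_2)$. Lemma 3, with $u$ a large multiple of $d$, replaces $d\log\ell$ by $d$ in (6). The same proof then gives $R_n=o_P(1)$ whenever $nJ/d\to\infty$.

## 6. MODEL CHECKING

Theorem 1 shows that the fitted split is unbalanced below the threshold. The next result determines when it has the smallest size allowed. Put

$$d_n^*=\frac{(\log n)^{1/m}}{(\log\log n)^{2(m-1)/m}}.$$

**Theorem 2.** Assume (B1)–(B3) and $\limsup nJ/\tau_n<1$.

(a) If $d\ge2m$ and $d/d_n^*\to0$, then $P(K_n=m)\to1$.

(b) If $d/d_n^*\to\infty$, then $K_n\to\infty$ in probability.

(c) If $d<2m$, then $\lim_{\delta\downarrow0}\limsup_nP(K_n\le n^\delta)=0$.

Consider the rule that declares a single component exactly when $K_n=m$. In case (a), its error probability tends to zero both when $J=0$ and under the alternatives of Theorem 1(b). It needs no penalty or critical value. In cases (b) and (c), it rejects a true single-component model with probability tending to one.

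*Proof of Theorem 2.* For $d\le L$, the definitions give

$$\frac{a_n-b_n}d=\frac m{2(m-1)}\Big\{\log\frac{d_n^*}d-\frac{(2m-1)\ell}{md}\Big\}+O(1).\tag{8}$$

The term in braces behaves as follows.

- If $d<2m$, it is at most $-\log\ell$.
- If $2m\le d\le\ell$, it is at least $\ell/(2m^2)-3\log\ell$.
- If $\ell\le d\le L$, it equals $\log(d_n^*/d)+O(1)$.

For $d>L$ we have $a_n=O(d)$. Hence $(a_n-b_n)/d$ tends to $+\infty$ in case (a), and to $-\infty$ in cases (b) and (c).

By the proof of Theorem 1, the winning split is small with probability tending to one, and its smaller side satisfies $T(A)=\tau_n+O_P(d)$.

In case (a), let $a_n'$ be $a_n$ with $m+1$ in place of $m$. Lemma 4(b), applied with $m+1$, bounds $T(A)$ for $m<|A|\le n/\ell^2$ by $\max(a_n',b_n)+O_P(d)$. Since $2\le d=o(L)$, we also have $(a_n-a_n')/d\to\infty$. Only size $m$ can therefore attain the maximum.

In case (b), Lemma 4(b) bounds the value at each fixed size by $a_n+O_P(d)$, which falls short of $b_n-O_P(d)$.

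In case (c), the winning value is $b_n+O_P(1)$. Apply Lemma 4(c), letting first $\delta\downarrow0$ and then $Q\to\infty$. □

## 7. DISCUSSION

Under (B1)–(B3), with $m=2$ and fixed $d\ge4$, two-member subgroups act as an automatic penalty of about $(d-1)\log\log n$. This exceeds every other spurious gain, which makes the diagnostic valid. It also hides true subgroups whose gain is smaller.

The results are asymptotic on an iterated logarithm scale, and they give no numerical guarantee at the sample size $n=100$ of the original experiment. We have not verified (B3) for the particular boosted $K$-means sieve of Wei and Kosorok. The upper bounds in Lemma 4 apply to that sieve regardless. Non-Gaussian covariates and the boundary cases $nJ/\tau_n\to1$ and $d\asymp d_n^*$ are not settled here.

## APPENDIX

### A.1. PROOFS

**Lemma 1.** For a fixed index set $A$ of size $k\ge2$ and every real $u$,

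$$P\{T_0(A)\ge u\}\le Ce^{-(1-1/k)u},$$

where $C$ is an absolute constant.

*Proof of Lemma 1.* Put $\beta=1-1/k$ and $h(y)=e^y-1-y$. We have $T_0(A)=Z^2/2+V$, where $Z\sim N(0,1)$, $V=kh(y)/2$, and $ke^y\sim\chi^2_{k-1}$ independently of $Z$. By Stirling's formula and $-y\le h(y)+1$, the density of $y$ is at most

$$C\sqrt k\,e^{-kh(y)/2-y/2}\le C\sqrt k\,e^{-\beta kh(y)/2}.$$

Since $|h'|\ge c\min(\sqrt h,1)$, the density of $V$ at $v$ is at most $Ce^{-\beta v}(v^{-1/2}+k^{-1/2})$. The density of $T_0(A)$ at $t$ is therefore at most

$$Ce^{-\beta t}\int_0^ts^{-1/2}e^{-s/k}\{(t-s)^{-1/2}+k^{-1/2}\}\,ds\le Ce^{-\beta t}.$$

Integrate, using $\beta\ge1/2$. □

**Lemma 2.** Let $\lambda_k=L\max(k/d,k^2/d^2)$. For $1\le k<t\le n$, the expected number of cuts of size $k$ among $t$ iid standard Gaussian points in $\mathbb R^d$ is at most

$$C^d(1+\lambda_k)^{(d-1)/2}.$$

Consequently, for any $k\ge d$, the expected number of size at most $k$ is at most $C^dL^{(d-1)/2}(k/d)^d$.

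*Proof of Lemma 2.* By complementation, assume $k\le t/2$. Write $\lambda=\lambda_k$. We use two facts about a closed convex cone in $\mathbb R^N$ that is not a subspace and has conic intrinsic volumes $v_0,\dots,v_N$.

- A uniformly distributed $q$-dimensional subspace meets the cone outside the origin with probability $2(v_{N-q+1}+v_{N-q+3}+\cdots)$ (Schneider and Weil 2008, sec. 6.5).
- The squared distance from a standard Gaussian vector to the cone is a mixture of $\chi_j^2$ laws with weights $v_{N-j}$ (McCoy and Tropp 2014, corollary 3.2).

For $|A|=k$, let $\mathcal C_A=\{x\in\mathbb R^t:\min_Ax_i\ge\max_{A^c}x_i\}$. The centered columns of the design span a uniformly distributed subspace of $\mathbf 1^\perp$, of dimension $\min(d,t-1)$. If $A$ is a cut, this subspace meets $\mathcal C_A\cap\mathbf 1^\perp$ outside the origin. Since $\mathcal C_A$ is invariant under adding multiples of $\mathbf 1$, the two facts give

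$$P(A\text{ is a cut})\le2(1+\lambda)^{(d-1)/2}E\exp\{-\lambda\operatorname{dist}^2(Z,\mathcal C_A)/2\},\tag{A.1}$$

where $Z$ is standard Gaussian in $\mathbb R^t$. It suffices to show that these expectations sum over $A$ to at most $C^d$.

Let $B$ index the $k$ largest coordinates of $Z$, and let $\xi$ be the $k$th largest. Match each $i\in B\setminus A$ with a distinct $i'\in A\setminus B$. Every point of $\mathcal C_A$ reverses their order, so the pair contributes at least

$$(Z_i-Z_{i'})^2/2\ge\{(Z_i-\xi)^2+(Z_{i'}-\xi)^2\}/2$$

to the squared distance. The exponential in (A.1) is thus at most $\prod_{i\in A\triangle B}w_i$, where $w_i=e^{-\lambda(Z_i-\xi)^2/4}$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and put $p=\bar\Phi(\xi)$. We have $\phi(\xi)\le C(1+|\xi|)p(1-p)$. So, when $|\xi|\le2\sqrt L$,

$$\int e^{-\lambda(x-\xi)^2/4}\phi(x)\,dx\le C\lambda^{-1/2}e^{\xi^2/\lambda}\phi(\xi)\le\kappa p(1-p),\qquad\kappa=C\sqrt{L/\lambda}\,e^{4L/\lambda}.$$

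Given $\xi$, the coordinates above and below it are independent truncated normals. Their weights have means at most $\kappa$ and $\kappa p$, respectively. Moreover $p\sim\mathrm{Beta}(k,t-k+1)$, so $Ep^j\le(2k/t)^j$ for $j\le k$. Sum separately over the choices of $B\setminus A$ and $A\setminus B$. The event $|\xi|\le2\sqrt L$ contributes at most

$$2(1+\kappa)^k\sum_{j=0}^k\frac{(2k\kappa)^j}{j!}.$$

If $k\ge d$, then $\kappa\le Cd/k$, and this is at most $2e^{3k\kappa}\le C^d$. If $k<d$, then $1+\kappa\le e^{Cd/k}$, and it is at most $2(1+\kappa)^{2k}e^{2k}\le C^d$.

Finally, $P(|\xi|>2\sqrt L)\le2t^kn^{-2k}$ and there are at most $t^k$ sets $A$. The remaining event contributes at most 2. □

**Lemma 3.** There is a constant $D$ such that, for $u\ge2d$ and $Du\le K\le n$,

$$P\Big\{\max_{K\le|A|\le2K}T_0(A)\ge u\Big\}\le C^de^{-u}\mathcal E,\qquad\mathcal E=\min\Big\{L^{(d-1)/2}\Big(\frac ud\Big)^d,\Big(\frac{nu}{Kd}\Big)^{d+1}\Big\}.$$

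*Proof of Lemma 3.* Let $\mathcal A$ be the family of cuts in the maximum. Put $j_*=\lceil\log_2(K/u)\rceil$ and $s_j=2^{-j}Kd/u$. For $0\le j<j_*$, choose a maximal $s_j$-separated subfamily $\mathcal N_j$ in Hamming distance, as a function of the covariates. Set $\mathcal N_{j_*}=\mathcal A$.

*Packing numbers.* We use Chazelle's form of Haussler's lemma (Mustafa 2016; Kupavskii and Zhivotovskiy 2017, lemma 7). It states that an $s$-separated family on $n$ points, of VC dimension at most $d+1$, has cardinality at most twice its expected number of distinct traces on a uniformly random subset of size

$$t=\min\{n,\lceil4(d+1)n/s\rceil\}.$$

Apply it to $\mathcal N_j$ with $s=s_j$. By Markov's inequality, on average at most a quarter of the members have a trace larger than $8Kt/n\le C2^ju$. Hence $|\mathcal N_j|$ is at most four times the conditional expected number of subsample cuts of size at most $C2^ju$. For $j=j_*$ we have $t=n$, and this bound is immediate. Lemma 2 and Sauer's lemma give the two terms of $\mathcal E$ in

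$$E|\mathcal N_j|\le C^d2^{(d+1)j}\mathcal E.$$

*Chaining.* Condition on the covariates. Give each member of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ within distance $s_{j-1}$. Each $A\in\mathcal A$ then has a chain $A=A_{j_*},\dots,A_0$. Choose weights $\alpha_j\propto2^{-j/4}$, $1\le j\le j_*$, summing to one. Then

$$S_0(A)=\sum_j\alpha_jV_j,\qquad V_j=S_0(A_0)+\alpha_j^{-1}\{S_0(A_j)-S_0(A_{j-1})\}.$$

Put $B_j=A_0\setminus(A_j\triangle A_{j-1})$ and $U_j=V_j-S_0(B_j)$. We have $K/2\le|B_j|\le|A|+2s_0$. The vector $U_j$ is a combination of at most $s_{j-1}$ of the $z(\epsilon_i)$, with coefficients bounded by $2/\alpha_j$. None of their indices is in $B_j$, so $U_j$ is independent of $T_0(B_j)$.

Suppose $T_0(A)\ge u$. Choose $v$ on the segment from $0$ to $S_0(A)/|A|$ with $I(v)=u/|A|$, and let $\theta=\nabla I(v)$. For $D$ large,

$$|\theta|\le h:=C\sqrt{u/K},\qquad\theta^TS_0(A)-|A|\psi(\theta)\ge u,\qquad s_0\psi(\theta)\le Cd.$$

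Since $\sum_jj\alpha_j\le C$, some $j$ satisfies $\theta^TV_j-|A|\psi(\theta)\ge u+4(d+1)j-Cd$. By the definition of $I$, for that $j$,

$$T_0(B_j)+h|U_j|\ge u+4(d+1)j-Cd.$$

This event depends on the chain only through $A_j$.

Because $h/\alpha_j\le C(u/K)^{1/4}$ is small, the quadratic bound on $\psi$ gives

$$Ee^{h|U_j|}\le4\exp(Ch^2\alpha_j^{-2}s_{j-1})\le C^d.$$

Apply Lemma 1 conditionally on $U_j$, noting that $u/|B_j|\le1$. The event has probability at most $C^de^{-u-2(d+1)j}$. Sum over $A_j\in\mathcal N_j$ and over $j$, and take expectations. □

From now on assume (B1)–(B3), and set $k_*=\lceil2Dd\ell\rceil$, with $D$ sufficiently large. Sum Lemma 3 over dyadic $K$. For $K\ge k_*$ there are at most $2L$ terms, and we take $u=b_n+Qd$ with $Q$ large. For $K\ge n/\ell^2$ there are $O(\log\ell)$ terms, and we take $u=10d\log\ell$. The results are

$$\max_{|A|\ge k_*}T_0(A)\le b_n+O_P(d),\qquad\max_{|A|\ge n/\ell^2}T_0(A)=O_P(d\log\ell).\tag{A.2}$$

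There are at most $(n+1)^{d+1}$ cuts. By Bernstein's inequality and a union bound, with probability tending to one, all pairs of cuts satisfy

$$|S_0(A\setminus A')|\le C\big\{\sqrt{|A\setminus A'|\,dL}+dL\big\}.\tag{A.3}$$

**Lemma 4.** Let $\bar T_n=\max\{T(A):m\le|A|\le n/\ell^2\}$.

(a) $\bar T_n=O_P(d\ell+nJ/\ell^2)$.

(b) If $nJ=O(d\ell)$, then $\bar T_n\le\tau_n+O_P(d)$. Also $\max_{|A|=k}T(A)\le a_n+O_P(d)$ for each fixed $k\ge m$.

(c) If $nJ=O(d\ell)$ and $d<2m$, then for fixed $Q>0$ and $0<\delta<1/2$,

$$\limsup_nP\Big\{\max_{m\le|A|\le n^\delta}T(A)\ge b_n-Q\Big\}\le C\delta e^Q.$$

*Proof of Lemma 4.* By (A.2), with probability tending to one, every cut with $|A|\ge k_*$ has $I(S_0(A)/|A|)\le1/D$. In particular $\sum_A\epsilon_i^2\le2|A|$, and (5) gives $|S(A)-S_0(A)|\le C\sqrt J|A|$. Since $\sqrt I$ is Lipschitz near zero,

$$\big|\sqrt{T(A)}-\sqrt{T_0(A)}\big|\le C\sqrt{J|A|}\qquad(|A|\ge k_*).\tag{A.4}$$

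Together with (A.2), this proves (a) and (b) for sizes at least $k_*$.

Now let $|A|=k\le k_*$. Given the covariates, the density of $Y_i$ relative to $N(0,1)$ is $\exp\{\theta_i^Tz-\psi(\theta_i)\}$, with $|\theta_i|\le C\sqrt J$. If $q>1$ and $q\sqrt J$ is small, Hölder's inequality and Lemma 1 give

$$P\{T(A)\ge u\mid X_1,\dots,X_n\}\le\{Ce^{-(1-1/k)u}\}^{1-1/q}e^{CqkJ}.\tag{A.5}$$

By Lemma 2, the expected number of such cuts is $e^{O(d\ell)}$. Taking $q=2$ finishes (a).

If $nJ=O(d\ell)$, take $q=\ell$. For $0\le u\le2d\ell$, the bound (A.5) is at most $C^de^{-(1-1/k)u}$. With Lemma 2, this proves the assertion for each fixed $k$. To sum over $k$, define

$$f(k)=\tfrac12(d-1)\log(1+\lambda_k)-(1-1/k)\tau_n+2\log k.$$

This function is convex in $\log k$, so its maximum on $[m,k_*]$ is at an endpoint. At the endpoints,

$$f(m)\le(1-1/m)(a_n-\tau_n)+Cd,\qquad f(k_*)\le-\ell+\log\ell+Cd.\tag{A.6}$$

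Therefore

$$P\Big\{\max_{m\le|A|\le k_*}T(A)\ge\tau_n+Qd\Big\}\le C^de^{-Qd/2}\sum_{k=m}^{k_*}k^{-2}e^{f(k)}\le C^de^{-Qd/2},$$

which finishes (b).

In (c), Equation (8) gives $\tau_n=b_n$, and both bounds in (A.6) tend to $-\infty$. The same union bound, at level $b_n-Q$, shows that sizes at most $k_*$ contribute probability $o(1)$. For sizes between $k_*$ and $n^\delta$, (A.4) gives $T=T_0+o_P(1)$ uniformly. Apply Lemma 3 to the at most $2\delta L$ dyadic ranges. □

For the lower bounds, let $T_n^*$ be the maximum of $T$ over admissible cuts of size at most $n/\ell^2$, or zero if there are none. Two preliminary facts are needed.

First, put $w=(d+L)^{-2}$. With probability tending to one, $\max_i|X_i|\le d+L$. By (B3), every unit vector $\omega$ then has a counterpart $\tilde\omega\in\Omega_n$ with

$$\max_i|(\omega-\tilde\omega)^TX_i|\le w.\tag{A.7}$$

Second, let $r>0$, let $\omega,\omega'$ be unit vectors, and put $v=|\omega-\omega'|$. With $V$ standard normal,

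$$P(\omega^TX\ge r,\ \omega'^TX\ge r)\le\bar\Phi(r)\,e^{-r^2v^2/8}\,Ee^{-rv|V|/2}.\tag{A.8}$$

Indeed, the smaller projection has the law of $U\sqrt{1-v^2/4}-v|V|/2$, with $U,V$ independent standard normals. The event requires $U\ge r+rv^2/8+v|V|/2$, and $\bar\Phi(r+y)\le\bar\Phi(r)e^{-ry}$ for $y\ge0$.

**Lemma 5.** $T_n^*\ge a_n-O_P(d)$.

*Proof of Lemma 5.* Fix a large $Q$, and let $C_Q$ denote constants depending on it. If $d=1$ or $L/d\le Q^4$, then $a_n\le C_Qd$ and there is nothing to prove. Otherwise put $\delta=Q\sqrt{d/L}\le1/Q$. Choose a maximal $\delta$-separated set of unit vectors $\omega_1,\dots,\omega_M$. Then $M\ge(c/\delta)^{d-1}\ge cQ$.

Let $n\bar\Phi(r)=1$, so that $r^2\sim2L$, and let $H_j=\{x:\omega_j^Tx\ge r\}$. At most $(2s+3)^d$ of the directions lie within $(s+1)\delta$ of $\omega_j$. By (A.8),

$$n\sum_{i\ne j}P(X\in H_i\cap H_j)\le\sum_{s\ge1}(2s+3)^de^{-Q^2ds^2/8}\le1/Q.$$

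The sets $H_j'=H_j\setminus\bigcup_{i\ne j}H_i$ are thus disjoint, with probabilities between $1/(2n)$ and $1/n$.

The number of sets $H_j'$ containing exactly $m$ observations has mean at least $cM$. Resampling one observation changes this number by at most 2, and does so with probability at most $2M/n$. Its variance is therefore at most $4M$, by the Efron–Stein inequality.

Discard $j$ if an observation falls in $H_j\setminus H_j'$ or in the slab $|\omega_j^Tx-r|\le w$. The expected number discarded is at most $M(1/Q+Cw\sqrt L)$. By the Chebyshev and Markov inequalities, at least $cM$ disjoint cuts of size $m$ remain, with probability at least $1-C/Q-o(1)$. They are determined by the covariates, and they are admissible when (A.7) holds.

Given the covariates, the values of $T$ on these cuts are independent. Let $u\ge0$. Suppose one surrogate in such a cut lies in $[-1,1]$ and the others are within $h=e^{-u/m-1/2}$ of it. Then

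$$T(A)\ge\tfrac m2(-1-\log h^2)=u.$$

This has probability at least $ch^{m-1}\ge ce^{-(1-1/m)u}$. Outside a further event of probability $e^{-cQ}$,

$$T_n^*\ge\frac m{m-1}\log\frac MQ\ge a_n-C_Qd.$$

Since $Q$ is arbitrary, the lemma follows. □

**Lemma 6.** If $nJ=O(d\ell)$, then $T_n^*\ge b_n-O_P(d)$.

*Proof of Lemma 6.* Fix a large $Q$ and put $u=b_n-Qd$, so that $d\ell/2\le u\le2d\ell$. Let $\nu$ be the law of $H=\{x:\omega^Tx\ge r\}$, where $\omega$ is uniform on the sphere and $r$ is independently uniform on $[\sqrt L/2,\sqrt L]$. Its probability $p_H=\bar\Phi(r)$ satisfies $n^{2/5}\le np_H\le n^{7/8}$. Define

$$Z_H=(np_H)^{-1/2}\sum_i1\{X_i\in H\}z(\epsilon_i).$$

Let $E_H$ be the event that

- $|Z_H|^2>2u$;
- the number of observations in $H$ is within a relative error $n^{-1/10}$ of $np_H$; and
- the slab $|\omega^Tx-r|\le w$ contains at most $Cnp_HL^{-3/2}$ observations.

By binomial tail bounds, the last two requirements fail with probability at most $Ce^{-cn^{1/5}}$. We apply the second moment method to $W=\int1_{E_H}\,d\nu(H)$.

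*Correlations.* Each $Z_H$ has identity covariance. The cross-covariance of $Z_H$ and $Z_{H'}$ is the identity times $\rho=P(X\in H\cap H')/\sqrt{p_Hp_{H'}}$. Suppose $r\le r'$, and put $v=|\omega-\omega'|$ and $x=\sqrt L(v+r'-r)$. Then $\rho^2\le p_{H'}/p_H\le e^{-r(r'-r)}$. By (A.8), also

$$\rho^2\le P(X\in H\cap H')/p_H\le e^{-c(rv+r^2v^2)}.$$

Multiplying the two bounds gives

$$\rho\le\exp(-cx-cLv^2).\tag{A.9}$$

*Gaussian approximation.* We use the following result of Zaitsev (1987). Suppose independent centered vectors $\xi_i\in\mathbb R^4$ satisfy

$$|E(a^T\xi_i)^2(a'^T\xi_i)^{j-2}|\le\tfrac12j!\,(\kappa|a'|)^{j-2}E(a^T\xi_i)^2$$

for all vectors $a,a'$ and all $j\ge3$. Consider the law of their sum and the centered Gaussian law with the same covariance. The mass that either gives to a Borel set is at most the mass that the other gives to its $\lambda$-neighborhood, plus $Ce^{-c\lambda/\kappa}$.

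The summands of $(Z_H,Z_{H'})$ have the form $B(X_i)z(\epsilon_i)$, with $\|B\|\le2n^{-1/5}$. Since $z(\epsilon_i)$ has identity covariance and $E|z(\epsilon_i)|^j\le C^jj!$, the condition holds with $\kappa=Cn^{-1/5}$. Take $\lambda=n^{-1/10}$ and recall that $u=n^{o(1)}$. Uniformly in $H,H'$,

$$P(E_H)=\{1+o(1)\}e^{-u},\qquad P(E_H\cap E_{H'})\le q(\rho)+o(e^{-2u}).$$

Here $q(\rho)=P(|Z|^2>2u',\ |Z'|^2>2u')$, where $u'=u-o(1)$, $Z'=\rho Z+\sqrt{1-\rho^2}\,Z''$, and $Z,Z''$ are independent standard Gaussian vectors in $\mathbb R^2$.

We need two bounds on $q$. The event $|Z'|\ge|Z|$ requires $|Z''|^2\ge|Z|^2(1-\rho)/(1+\rho)$. By symmetry,

$$q(\rho)\le Ce^{-u-u(1-\rho)/2}.\tag{A.10}$$

For small $\rho$, split according to whether $|Z|\le3\sqrt u$. If it is, the event requires $|Z''|\ge\sqrt{2u'}-3\rho\sqrt u$. Hence

$$q(\rho)\le\{1+o(1)\}e^{-2u+5\rho u}+e^{-4u}.\tag{A.11}$$

*Distant pairs.* Suppose $x>\ell^2$, so that $\rho\le e^{-c\ell^2}$. If $d\le L$, then $\rho u\to0$ uniformly. If $d>L$, the same is true for pairs with $v\ge1$, because (A.9) gives $\rho\le n^{-c}$. The remaining pairs have $\omega^T\omega'>1/2$. Their measure is at most $e^{-d/8}$, while $\rho u=o(d)$. By (A.11), distant pairs contribute at most $\{1+o(1)\}e^{-2u}$ to $EW^2$.

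*Near pairs.* The usual bound for spherical caps gives

$$(\nu\times\nu)(x\le y)\le(Cy/\sqrt L)^{d-1}(Cy/L)=C^dy^dL^{-(d+1)/2}.$$

By (A.9), $1-\rho\ge c\min(x,1)$. By (A.10), the integral of $q(\rho)$ over $x\le\ell^2$ is therefore at most

$$C^de^{-u}L^{-(d+1)/2}\{d!\,(cu)^{-d}+\ell^{2d}e^{-cu}\}\le C^de^{-u-b_n}=C^de^{-Qd}e^{-2u}.$$

Combining the two ranges,

$$P(W>0)\ge\frac{(EW)^2}{EW^2}\ge1-C^de^{-Qd}-o(1).$$

*Passing to the sieve.* If $W>0$, some $E_H$ occurs. Let $A$ be the cut made by $H$. Let $A'$ have the same intercept and the direction $\tilde\omega$ from (A.7). Then $|A\triangle A'|\le Cnp_HL^{-3/2}$. By (A.3),

$$|S_0(A')|\ge\sqrt{np_H}\big(\sqrt{2u}-C\sqrt d\,L^{-1/4}\big),\qquad|A'|=np_H\{1+O(L^{-3/2})\}.$$

The function $I$ increases along rays from the origin, so its quadratic expansion gives $T_0(A')\ge u-o(d)$. The cut $A'$ is admissible and $k_*\le|A'|\le n/\ell^2$. Thus (A.4) gives $T(A')\ge u-Cd$. Since $Q$ is arbitrary, the proof is complete. □

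## REFERENCES

Alexander, K. S. (1987), "Rates of Growth and Sample Moduli for Weighted Empirical Processes Indexed by Sets," *Probability Theory and Related Fields*, 75, 379–423.

Darling, D. A., and Erdős, P. (1956), "A Limit Theorem for the Maximum of Normalized Sums of Independent Random Variables," *Duke Mathematical Journal*, 23, 143–155.

Day, N. E. (1969), "Estimating the Components of a Mixture of Normal Distributions," *Biometrika*, 56, 463–474.

Haussler, D. (1995), "Sphere Packing Numbers for Subsets of the Boolean $n$-Cube With Bounded Vapnik–Chervonenkis Dimension," *Journal of Combinatorial Theory, Series A*, 69, 217–232.

Horváth, L. (1993), "The Maximum Likelihood Method for Testing Changes in the Parameters of Normal Observations," *The Annals of Statistics*, 21, 671–680.

Kang, C. (2011), "New Statistical Learning Methods for Chemical Toxicity Data Analysis," Ph.D. thesis, University of North Carolina at Chapel Hill.

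Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B., and Kosorok, M. R. (2022), "Inference for Change-Plane Regression," arXiv:2206.06140.

Kupavskii, A., and Zhivotovskiy, N. (2017), "When Are Epsilon-Nets Small?" arXiv:1711.10414.

Leroux, B., and Rademacher, L. (2023), "Estranged Facets and $k$-Facets of Gaussian Random Point Sets," arXiv:2307.00687.

McCoy, M. B., and Tropp, J. A. (2014), "From Steiner Formulas for Cones to Concentration of Intrinsic Volumes," *Discrete & Computational Geometry*, 51, 926–963.

Mukherjee, D., Banerjee, M., and Ritov, Y. (2021), "On Robust Learning in the Canonical Change Point Problem Under Heavy Tailed Errors in Finite and Growing Dimensions," arXiv:2105.11591.

Mustafa, N. H. (2016), "A Simple Proof of the Shallow Packing Lemma," *Discrete & Computational Geometry*, 55, 739–743.

Schneider, R., and Weil, W. (2008), *Stochastic and Integral Geometry*, Berlin: Springer.

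Wei, S., and Kosorok, M. R. (2013), "Latent Supervised Learning," *Journal of the American Statistical Association*, 108, 957–970.

Zaitsev, A. Yu. (1987), "On the Gaussian Approximation of Convolutions Under Multidimensional Analogues of S. N. Bernstein's Inequality Conditions," *Probability Theory and Related Fields*, 74, 535–566.
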